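\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\zS}{z_{SLR}}
\newcommand{\zR}{z_{RR}}
\newcommand{\zU}{\hat z_{U}}

\title{On the Exact Limits of Improving Standard Relaxations\\ for Bilevel Linear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{single-level relaxation} (SLR) of a bilevel linear program yields a lower and an upper bound on its optimal value. Ketkov and Prokopyev showed that, unless $P=NP$, neither bound can be uniformly improved in polynomial time on the class of min-max problems, and asked which structural conditions permit an improvement. We answer this question for \emph{every} class of continuous problems defined by a property of the follower that is preserved by direct sums. The answer is given by one explicit linear program, the \emph{repriced relaxation}, which differs from the SLR only in its objective. Assume $P\neq NP$. If any polynomial-time bound uniformly improves the SLR lower bound on such a class, then the repriced relaxation does. The upper bound can be uniformly improved only if the repriced relaxation is exact. For nonnegative costs, the worst-case gap of this relaxation equals the best approximation ratio attainable on the class in polynomial time. Moreover, whenever the lower bound cannot be improved, the interval between the two SLR bounds cannot be shortened at all, even if the algorithm may choose which end to move. For pure integer min-max problems and algorithms with a mixed-integer linear programming oracle, we show that improving the upper bound on such a class is equivalent to solving it. The lower bound can be improved if the follower has one constraint. Unless the polynomial hierarchy collapses, it cannot be improved if the follower has two, even with a single leader variable.
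\end{abstract}

\section{Introduction}

In a \emph{bilevel program}, a \emph{leader} commits to a decision and a \emph{follower} replies with an optimal solution of a problem that depends on this decision; see \cite{Kleinert2021} for a survey. We study optimistic problems without coupling constraints:
\begin{equation*}
[\textbf{BP}]:\quad z^*:=\min_{x,\,y^*}\Big\{a^\top x+d^\top y^*:\ x\in X,\ \ y^*\in\argmin_{y\in Y(x)}g^\top y\Big\},
\end{equation*}
where all data are rational and
\[
X:=\{x\in\R^n_+:Hx\le h\},\qquad Y(x):=\{y\in\R^m_+:Lx+Fy\le f\}.
\]
The number of follower constraints, i.e., of rows of $F$, is denoted by $q$. We call [\textbf{BP}] a \emph{bilevel linear program} (BLP). If $X$ and $Y(x)$ are restricted to integer points, we call it an \emph{integer bilevel linear program} (IBLP). It is a \emph{min-max} problem if $g=-d$.

\subsection{Single-Level Relaxation}

Letting the leader choose the follower's variables gives the \emph{single-level relaxation}
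\begin{equation*}
[\textbf{SLR}]:\quad \zS:=\min_{x,\,y}\big\{a^\top x+d^\top y:\ x\in X,\ y\in Y(x)\big\}.
\end{equation*}
The $x$-part of an optimal solution of a relaxation is called \emph{leader-optimal}. For $x\in X$, let $\zU(x)$ be the leader's objective value under the optimistic response to $x$. The standard upper bound is $\zU(\hat x)$, where $\hat x$ is leader-optimal for [\textbf{SLR}], and we write $\zU$ when $\hat x$ is unique. Thus $\zS\le z^*\le\zU(\hat x)$.

Following Ketkov and Prokopyev \cite{KP}, we say that $\beta$ \emph{uniformly improves} a lower bound $z_L$ on a class of instances if $z_L\le\beta\le z^*$ throughout the class and $\beta>z_L$ whenever $z_L<z^*$. The definition for upper bounds is symmetric. A bound is \emph{provably best} if no uniform improvement can be computed in polynomial time. For IBLPs, the algorithm may also call an oracle for mixed-integer linear programs (MILPs). These notions go back to \cite{Busygin2006,Kahruman2016}.

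The main theorems of \cite{KP} state that both standard bounds are provably best for min-max BLPs unless $P=NP$, and for min-max IBLPs unless $\Delta_2^P=\Sigma_2^P$. Each proof rests on one particular follower, and the search for structural conditions that allow an improvement is left open there. Methods that strengthen [\textbf{SLR}] include primal-dual inequalities \cite{KLPS} and a hierarchy of bounds in which the leader controls only some of the follower's variables \cite{Ashraf2026}. Recent complexity results \cite{Buchheim2026,SCsingle,SCinteger} describe how the numbers of variables and constraints affect exact solvability. We consider the following question.

\begin{itemize}
\item[] [\textbf{RQ}]: For which followers can the standard bounds be uniformly improved, by which algorithm, and how close to $z^*$ can an efficient algorithm get?
\end{itemize}

\subsection{Our Contributions}

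We consider all classes that are defined by a property of $(F,d,g)$ preserved by direct sums. Examples are min-max problems, problems with a totally unimodular or nonnegative matrix $F$, problems with $\|d-g\|_\infty\le\varepsilon$, and problems with independent followers drawn from a given list. In Section~\ref{sec:blp} we define the \emph{repriced relaxation} [\textbf{RR}], a linear program that does not depend on the class. Assuming $P\ne NP$, we prove the following for every such class of BLPs.

\begin{itemize}
\item Either [\textbf{RR}] uniformly improves $\zS$, or $\zS$ is provably best. An explicit condition on the follower determines which. The relaxation [\textbf{RR}] is itself either exact or provably best (Theorem~\ref{thm:lower}).
\item When $\zS$ is provably best, it is strongly $NP$-hard to tell whether $z^*$ equals the standard lower bound or the standard upper bound. Hence the interval between them cannot be shortened from either end (Corollary~\ref{cor:interval}).
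\item Either [\textbf{RR}] is exact, or $\zU$ is provably best (Theorem~\ref{thm:upper}).
\item For nonnegative costs, the best polynomial-time approximation ratio is exactly the worst-case gap of [\textbf{RR}] (Theorem~\ref{thm:approx}). The same reduction shows that the guarantee of \cite{KP} for nearly aligned objectives, in the $\ell_\infty$-norm, is optimal among all polynomial-time algorithms (Corollary~\ref{cor:aligned}).
\end{itemize}

Theorems~1 and~3 of \cite{KP} follow by taking the follower $\max\{y:\,0\le y\le b_1,\ y\le b_2\}$. For min-max IBLPs we obtain two further results.

\begin{itemize}
\item The lower bound can be improved if $q=1$. If $q=2$, it is $\Sigma_2^P$-hard to tell which of the two standard bounds equals $z^*$, even for $n=1$ (Theorem~\ref{thm:intlower}).
\item On every class as above, improving the upper bound is equivalent to computing $z^*$ (Theorem~\ref{thm:intequiv}). This bound is provably best already for $n=q=1$, unless $\Delta_2^P=\Sigma_2^P$ (Theorem~\ref{thm:intupper}).
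\end{itemize}

Table~\ref{tab:summary} collects the classification.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Problem class & SLR lower bound & SLR upper bound & RR lower bound\\
\midrule
BLPs, case (A) & improved by RR & improved by RR & exact\\
BLPs, case (B) & improved by RR & provably best & provably best\\
BLPs, case (C) & provably best & provably best & provably best\\
\midrule
Min-max IBLPs, $q=1$ & improvable & provably best & --\\
Min-max IBLPs, $q\ge2$ & provably best & provably best & --\\
\bottomrule
\end{tabular}
\caption{Cases (A)--(C) are given in Definition~\ref{def:cases}. The negative entries assume $P\ne NP$ for BLPs and $\Delta_2^P\ne\Sigma_2^P$ for IBLPs, where $\Delta_2^P=P^{NP}$ and $\Sigma_2^P=NP^{NP}$.}
\label{tab:summary}
\end{table}

Our arguments draw on several earlier ideas. A single relaxation is known to be optimal for every constraint satisfaction problem, by a result of Raghavendra \cite{Raghavendra2008} derived from the Unique Games Conjecture. Thapper and \v{Z}ivn\'y \cite{Thapper2016} proved an analogue for exact solvability. Our results for BLPs are modeled on these, and the only hardness result they use is the PCP theorem. The principle that a nonconvex ingredient makes linear programming $NP$-hard appears in \cite{Bodirsky2012}, and probabilistic proof systems were applied to nonconvex programs in \cite{Bellare1995}. The repriced relaxation is a convex envelope relaxation in the sense of \cite{Falk1969}. The main new step is Lemma~\ref{lem:split}, which turns the gap of an \emph{arbitrary} follower into a hardness gap with arbitrarily small loss. It uses lifted variables in the style of \cite{Sherali1990} and pairwise independent hashing \cite{Carter1979}. The device of attaching an apex to the leader's feasible set is taken from \cite{KP}.

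Section~\ref{sec:blp} treats BLPs, Section~\ref{sec:iblp} treats IBLPs, and Section~\ref{sec:conclusion} lists the remaining questions.

\medskip
\noindent\textbf{Notation.} We write $[k]:=\{1,\dots,k\}$. The $j$-th column of a matrix $A$ is $A_j$, and $e_j$ is the $j$-th unit vector. The norm $\|\cdot\|$ is Euclidean, and $\E$ is the average over a finite index set.

\section{Bilevel Linear Programs}\label{sec:blp}

We keep the regularity assumption of \cite{KP}:
\begin{itemize}
\item[\textbf{A1.}] The set $X$ and all sets $Y(x)$, $x\in X$, are nonempty and bounded.
\end{itemize}

\begin{definition}
A \emph{type} is a rational triple $\tau=(F,d,g)$ with $\{y\ge0:Fy\le0\}=\{0\}$. The \emph{direct sum} of finitely many types places their matrices block-diagonally and concatenates their cost vectors. For any set $\T$ of types, finite or infinite, $\C(\T)$ is the class of BLPs satisfying \textbf{A1} in which $(F,d,g)$ is a direct sum of members of $\T$, with repetitions allowed. The data $a,H,h,L,f$ are otherwise unrestricted.
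\end{definition}

Under \textbf{A1}, the triple $(F,d,g)$ of every instance is a type. Fix a type and introduce slack variables by setting $A:=[F\ \ I]$, $\bar d:=(d,0)$, $\bar g:=(g,0)$ and $r:=m+q$. For every right-hand side $b$ in the cone $K:=\{Aw:w\ge0\}$, the set $W(b):=\{w\in\R^r_+:Aw=b\}$ is a nonempty polytope. On $K$ we define
\begin{align*}
\psi(b)&:=\min\{\bar d^\top w:\ w\in W(b)\},\\
\varphi(b)&:=\min\Big\{\bar d^\top w:\ w\in\argmin_{w'\in W(b)}\bar g^\top w'\Big\},\\
\rho(b)&:=\min\Big\{\sum_{j=1}^r\varphi(A_j)\,w_j:\ w\in W(b)\Big\}.
\end{align*}
Then $\zS$ and $z^*$ are the minima over $X$ of $a^\top x+\psi(f-Lx)$ and of $a^\top x+\varphi(f-Lx)$, respectively. The minimum of $a^\top x+\rho(f-Lx)$ is the \emph{repriced relaxation}
\begin{equation*}
[\textbf{RR}]:\quad \zR:=\min_{x,\,w}\Big\{a^\top x+\sum_{j=1}^r\varphi(A_j)\,w_j:\ x\in X,\ \ Lx+Aw=f,\ \ w\ge0\Big\}.
\end{equation*}
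In words, each column, including each slack column, is priced at what the leader pays when the follower receives that column as its right-hand side. Each price is obtained from two linear programs, so $\zR$ is computable in polynomial time.

\begin{lemma}\label{lem:basic}
The following statements hold for every type.
\begin{enumerate}
\item[(i)] The functions $\psi,\rho,\varphi$ are positively homogeneous and vanish at $0$. The functions $\psi$ and $\rho$ are subadditive, and $\psi\le\rho\le\varphi$. In particular, $\zS\le\zR\le z^*$.
\item[(ii)] All three functions are Lipschitz continuous on $K$.
\item[(iii)] For every $b\in K$ there are $c^1,\dots,c^r\in K$, rational if $b$ is, such that
\begin{equation}\label{eq:decomp}
\frac1r\sum_{j=1}^rc^j=b\qquad\text{and}\qquad\frac1r\sum_{j=1}^r\varphi(c^j)=\rho(b).
\end{equation}
Hence $\rho$ is the largest convex function on $K$ that does not exceed $\varphi$.
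\item[(iv)] For a direct sum, each of the three functions is the sum of the corresponding functions of the summands.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Homogeneity and subadditivity follow from $W(tb)=tW(b)$ for $t\ge0$ and from $W(b)+W(b')\subseteq W(b+b')$. Clearly $\psi\le\varphi$. Every $w\in W(b)$ therefore satisfies
\[
\psi(b)\le\sum_jw_j\psi(A_j)\le\sum_jw_j\varphi(A_j),
\]
so $\psi\le\rho$. Now let $w$ attain $\varphi(b)$, and let $w_j>0$. For any $w'\in W(A_j)$, the point $w+w_j(w'-e_j)$ lies in $W(b)$. Since $w$ is optimal for the follower, $\bar g^\top w'\ge\bar g^\top e_j$. Thus $e_j$ is optimal for the follower in $W(A_j)$, and $\varphi(A_j)\le\bar d_j$. It follows that $\rho(b)\le\sum_jw_j\varphi(A_j)\le\bar d^\top w=\varphi(b)$.

(ii) By duality, the value of a bounded linear program is, on its feasible right-hand sides, a maximum of finitely many linear functions. This applies to $\psi$, to $\rho$ and to $v(b):=\min\{\bar g^\top w:w\in W(b)\}$. It also shows that $\varphi(b)=\min\{\bar d^\top w:Aw=b,\ \bar g^\top w=v(b),\ w\ge0\}$ is a Lipschitz function of $(b,v(b))$.

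(iii) Let $w$ be a vertex of $W(b)$ that attains $\rho(b)$, and set $c^j:=rw_jA_j$. Homogeneity gives \eqref{eq:decomp}. By (i), $\rho$ is convex and at most $\varphi$. By \eqref{eq:decomp}, every convex function below $\varphi$ is at most $\rho$.

(iv) The follower's feasible set and its set of optimal solutions are Cartesian products, which proves the claim for $\psi$ and $\varphi$. A column of the direct sum is a column of one summand padded with zeros. It therefore has the same price as in that summand, which proves the claim for $\rho$.
\end{proof}

\begin{definition}\label{def:cases}
A set $\T$ of types is in
\begin{itemize}
\item \emph{case} (A) if $\varphi$ is convex, i.e., $\varphi=\rho$, for every type in $\T$;
\item \emph{case} (C) if $\psi(b)=\rho(b)<\varphi(b)$ for some type in $\T$ and some rational $b\in K$;
\item \emph{case} (B) otherwise.
\end{itemize}
\end{definition}

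Rational points are dense in $K$. By Lemma~\ref{lem:basic}(ii), in both cases (B) and (C) some type in $\T$ has a rational $b\in K$ with $\rho(b)<\varphi(b)$.

\begin{example}\label{ex:cases}
All three cases occur for a single min-max type. In each row below, $y\ge0$, the cone $K$ is the nonnegative orthant, and $\psi=0$.
\begin{center}\small
\begin{tabular}{llll}
\toprule
Case & Follower & $\rho(b)$ & $\varphi(b)$\\
\midrule
(A) & $\max\{y:\ y\le b\}$ & $b$ & $b$\\
(B) & $\max\{y_1+y_2+3y_3:\ y_1+y_3\le b_1,\ y_2+y_3\le b_2\}$ & $b_1+b_2$ & $b_1+b_2+\min\{b_1,b_2\}$\\
(C) & $\max\{y:\ y\le b_1,\ y\le b_2\}$ & $0$ & $\min\{b_1,b_2\}$\\
\bottomrule
\end{tabular}
\end{center}
\end{example}

\subsection{A Reduction for Arbitrary Followers}\label{sec:reduction}

All our negative results for BLPs come from one construction, in which the leader divides a right-hand side $b$ among many copies of the same follower. If a given formula is satisfiable, the shares can be made proportional to the points $c^j$ in \eqref{eq:decomp}, and the total cost is $\rho(b)$. If the formula is far from satisfiable, most shares are forced to be nearly proportional to $b$, and the total cost is close to $\varphi(b)$.

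We use the PCP theorem in the following form \cite{Arora1998,Hastad2001}. There is a constant $\gamma\in(0,1)$ for which it is $NP$-hard to distinguish, among CNF formulas with exactly three literals per clause, the satisfiable ones from the \emph{$\gamma$-unsatisfiable} ones. The latter are those in which every assignment violates at least a fraction $\gamma$ of the clauses.

Let $\Phi$ be such a formula with $M$ clauses, and let $k\ge1$. We introduce a variable $x_\sigma$ for every sequence $\sigma$ of at most $k$ literals over the variables of $\Phi$. We write $t:=x_\emptyset$, and $\sigma\ell$ denotes $\sigma$ followed by the literal $\ell$. Let $X_k$ be the set of all $x\ge0$ with $t\le1$ such that, for every $\sigma$ of length less than $k$,
\begin{subequations}
\begin{align}
x_{\sigma\ell}+x_{\sigma\neg\ell}&=x_\sigma&&\text{for every literal }\ell,\label{eq:split}\\
\textstyle\sum_{\ell\in C}x_{\sigma\ell}&\ge x_\sigma&&\text{for every clause }C.\label{eq:clause}
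\end{align}
\end{subequations}
The polytope $X_k$ contains $0$, and its points satisfy $0\le x_\sigma\le t$. In particular, $t=0$ forces $x=0$. If $t>0$, then $x/t\in X_k$.

The formula has $3M$ literal occurrences. For a sequence $s=(\ell_1,\dots,\ell_j)$ of occurrences and $u\in\{0,1\}^j$, let $s^u$ be the sequence of literals obtained by negating each $\ell_i$ with $u_i=0$. Repeated use of \eqref{eq:split} gives, for $j\le k$,
\begin{equation}\label{eq:mass}
\sum_{u\in\{0,1\}^j}x_{s^u}=t.
\end{equation}

\begin{lemma}\label{lem:collision}
Let $\Phi$ be $\gamma$-unsatisfiable, and let $x\in X_k$ have $t=1$. Then, averaging over all sequences $s$ of $k$ occurrences,
\[
\E_s\sum_{u\in\{0,1\}^k}x_{s^u}^2\le(1-\gamma/3)^k.
\]
\end{lemma}

\begin{proof}
Fix $\sigma$ of length less than $k$ with $x_\sigma>0$, and put $p_\ell:=x_{\sigma\ell}/x_\sigma$. By \eqref{eq:split}, $p_\ell+p_{\neg\ell}=1$. Set a Boolean variable to true exactly when its positive literal has $p_\ell\ge1/2$. Every false literal then has $p_\ell\le1/2$. At least $\gamma M$ clauses are violated, and by \eqref{eq:clause} each violated clause $C$ satisfies
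\[
\sum_{\ell\in C}\min\{p_\ell,1-p_\ell\}=\sum_{\ell\in C}p_\ell\ge1.
\]
Hence the average of $\min\{p_\ell,1-p_\ell\}$ over the $3M$ occurrences is at least $\gamma/3$. Since $p^2+(1-p)^2\le1-\min\{p,1-p\}$ on $[0,1]$, averaging over occurrences gives
\[
\E_\ell\big[x_{\sigma\ell}^2+x_{\sigma\neg\ell}^2\big]\le(1-\gamma/3)\,x_\sigma^2.
\]
This also holds if $x_\sigma=0$, because both sides vanish.

Let $Q_j$ be the average of $\sum_ux_{s^u}^2$ over all sequences $s$ of $j$ occurrences. Apply the last inequality to $\sigma=s^u$, sum over $u$, and average over $s$. This yields $Q_{j+1}\le(1-\gamma/3)Q_j$ for $j<k$. As $Q_0=1$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:split}
Fix a type, a rational $b\in K$ and $\eta>0$. There is a constant $k$ such that, given $\Phi$, one can compute in polynomial time linear maps $b^1,\dots,b^N:X_k\to K$ with the following properties.
\begin{enumerate}
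\item[(i)] $\sum_ib^i(x)=tb$ for all $x\in X_k$.
\item[(ii)] If $\Phi$ is satisfiable, then $\sum_i\varphi(b^i(x))=\rho(b)$ for some $x\in X_k$ with $t=1$.
\item[(iii)] If $\Phi$ is $\gamma$-unsatisfiable, then $\sum_i\varphi(b^i(x))\ge t\,(\varphi(b)-\eta)$ for all $x\in X_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the rational points $c^j$ from \eqref{eq:decomp}, and read their indices modulo $r$. Let $V:=\frac1r\sum_j\|c^j-b\|^2$, and let $\Lambda$ be a Lipschitz constant of $\varphi$. Choose $k\ge1$ so that
\begin{equation}\label{eq:k}
\Lambda\sqrt{V(1-\gamma/3)^k}\le\eta.
\end{equation}
This choice does not depend on $\Phi$.

For $\pi=(\pi_0,\dots,\pi_k)\in(\Z/r\Z)^{k+1}$ and $u\in\{0,1\}^k$, set $\pi(u):=\pi_0+\sum_{i=1}^k\pi_iu_i$. Let $\pi$ be uniformly distributed, and let $u\ne u'$. The difference $\pi(u)-\pi(u')$ depends only on $\pi_1,\dots,\pi_k$, and it is uniform because one of its coefficients is $\pm1$. Given $\pi_1,\dots,\pi_k$, the value $\pi(u)$ is uniform. Therefore $\pi(u)$ and $\pi(u')$ are independent and uniform.

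We index the maps by the $N:=(3M)^kr^{k+1}$ pairs $(s,\pi)$, where $s$ is a sequence of $k$ occurrences, and define
\[
b^{s,\pi}(x):=\frac1N\sum_{u\in\{0,1\}^k}x_{s^u}\,c^{\pi(u)}\ \in K.
\]
Since $k$ is constant, the construction takes polynomial time. Property (i) follows from \eqref{eq:mass} and $\E_\pi c^{\pi(u)}=b$.

For (ii), take a satisfying assignment. Let $x_\sigma=1$ if all literals of $\sigma$ are true, and $x_\sigma=0$ otherwise. Then $x\in X_k$ and $t=1$. For each $s$, exactly one vector $u=u(s)$ has $x_{s^u}=1$. By homogeneity and \eqref{eq:decomp},
\[
\sum_{s,\pi}\varphi(b^{s,\pi}(x))=\E_s\E_\pi\,\varphi\big(c^{\pi(u(s))}\big)=\rho(b).
\]

For (iii), homogeneity allows us to assume $t=1$. By \eqref{eq:mass},
\[
Z_{s,\pi}:=Nb^{s,\pi}(x)-b=\sum_ux_{s^u}\big(c^{\pi(u)}-b\big).
\]
For fixed $s$, the summands have mean zero and are pairwise independent. Hence $\E_\pi\|Z_{s,\pi}\|^2=V\sum_ux_{s^u}^2$. Using the Cauchy--Schwarz inequality, Lemma~\ref{lem:collision} and \eqref{eq:k}, we conclude that
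\[
\sum_{s,\pi}\varphi(b^{s,\pi}(x))=\E_{s,\pi}\,\varphi(b+Z_{s,\pi})
\ge\varphi(b)-\Lambda\sqrt{\E_{s,\pi}\|Z_{s,\pi}\|^2}\ge\varphi(b)-\eta.\qedhere
\]
\end{proof}

Fix $\tau$, $b$ and $\eta$ as in Lemma~\ref{lem:split}, together with rational constants $\lambda>0$ and $\kappa$. We define a BLP $I(\lambda,\kappa)$ as follows. The leader chooses $x\in X_k$ at cost $\kappa t$. The follower is the direct sum of $N+1$ copies of $\tau$, with right-hand sides $(1-t)b,\ \lambda b^1(x),\dots,\lambda b^N(x)$. Thus
\begin{equation}\label{eq:instance}
z^*=\min_{x\in X_k}\Big\{\kappa t+(1-t)\varphi(b)+\lambda\sum_{i=1}^N\varphi(b^i(x))\Big\}.
\end{equation}
The right-hand sides are affine in $x$ and lie in $K$, so \textbf{A1} holds and $I(\lambda,\kappa)\in\C(\{\tau\})$. All numerators and denominators in the instance are $O(N)$. Reductions to it therefore prove \emph{strong} $NP$-hardness.

\begin{lemma}\label{lem:instance}
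The instance $I(\lambda,\kappa)$ satisfies $\zU(0)=\varphi(b)$ and has the following properties.
\begin{enumerate}
\item[(i)] If $\kappa+(\lambda-1)\psi(b)\ge0$, then $\zS=\psi(b)$ and $x=0$ is leader-optimal for $[\mathbf{SLR}]$. It is the only leader-optimal solution if the inequality is strict. The same holds with $\rho$ and $[\mathbf{RR}]$ in place of $\psi$ and $[\mathbf{SLR}]$.
\item[(ii)] If $\Phi$ is satisfiable, then $z^*\le\kappa+\lambda\rho(b)$.
\item[(iii)] If $\Phi$ is $\gamma$-unsatisfiable, then $z^*\ge\min\{\varphi(b),\ \kappa+\lambda(\varphi(b)-\eta)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Setting $x=0$ in \eqref{eq:instance} gives $\zU(0)=\varphi(b)$. By Lemma~\ref{lem:basic}(iv), the two relaxations are obtained by replacing $\varphi$ in \eqref{eq:instance} with $\chi\in\{\psi,\rho\}$. By subadditivity and Lemma~\ref{lem:split}(i), the resulting objective is at least
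\[
\kappa t+(1-t)\chi(b)+\lambda t\chi(b)=\chi(b)+t\big(\kappa+(\lambda-1)\chi(b)\big),
\]
with equality at $x=0$. Since $t=0$ forces $x=0$, this proves (i). Property (ii) follows from Lemma~\ref{lem:split}(ii). In the situation of (iii), Lemma~\ref{lem:split}(iii) shows that the objective in \eqref{eq:instance} is at least $(1-t)\varphi(b)+t\big(\kappa+\lambda(\varphi(b)-\eta)\big)$.
\end{proof}

\subsection{Lower Bounds}

Instead of asking only whether the lower bound is tight, we consider a more restrictive decision problem.
\begin{itemize}
\item[] [\textbf{E-D}]: Given an instance and a leader-optimal solution $\hat x$ of [\textbf{SLR}] such that $\zS<\zU(\hat x)$ and $z^*\in\{\zS,\zU(\hat x)\}$, decide which of the two values equals $z^*$.
\end{itemize}
Any uniform improvement $\beta$ of $\zS$ solves [\textbf{E-D}], because $\beta=\zS$ exactly when $z^*=\zS$. Our main result is the following.

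\begin{theorem}\label{thm:lower}
Let $\T$ be any set of types. The following statements hold on $\C(\T)$.
\begin{enumerate}
\item[(i)] In case \textup{(A)}, $\zR=z^*$. In cases \textup{(A)} and \textup{(B)}, $\zR$ uniformly improves $\zS$.
\item[(ii)] In case \textup{(C)}, problem \textup{[\textbf{E-D}]} is strongly $NP$-hard.
\item[(iii)] In cases \textup{(B)} and \textup{(C)}, the analogue of \textup{[\textbf{E-D}]} for $[\mathbf{RR}]$ is strongly $NP$-hard.
\end{enumerate}
Consequently, unless $P=NP$, the bound $\zS$ is provably best on $\C(\T)$ if and only if $\T$ is in case \textup{(C)}, and the bound $\zR$ is either exact or provably best.
\end{theorem}

\begin{proof}
(i) In case (A), Lemma~\ref{lem:basic}(iv) gives $\varphi=\rho$ for every instance of the class, so $\zR=z^*$.

Now assume only that case (C) does not hold. Since $\zS\le\zR\le z^*$, it suffices to show that $\zR=\zS$ implies $z^*=\zS$. Let $x$ be a rational leader-optimal solution of [\textbf{RR}], and put $b:=f-Lx$. Then
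\[
a^\top x+\rho(b)=\zR=\zS\le a^\top x+\psi(b),
\]
so $\psi(b)=\rho(b)$. By Lemma~\ref{lem:basic}(i) and (iv), this equality holds in every summand of the follower. Since case (C) is excluded, every summand also satisfies $\varphi=\rho$ at its part of $b$. Hence $z^*\le a^\top x+\varphi(b)=a^\top x+\rho(b)=\zS$.

(iii) Choose $\tau\in\T$ and a rational $b$ with $\rho(b)<\varphi(b)$. Set $\eta:=(\varphi(b)-\rho(b))/2$, and consider $I(2,-\rho(b))$ with $\hat x=0$. By Lemma~\ref{lem:instance}, $\hat x$ is leader-optimal for [\textbf{RR}], $\zR=\rho(b)$ and $\zU(\hat x)=\varphi(b)$. If $\Phi$ is satisfiable, then $z^*\le-\rho(b)+2\rho(b)=\zR$, so $z^*=\zR$. If $\Phi$ is $\gamma$-unsatisfiable, then
\[
z^*\ge\min\{\varphi(b),\ -\rho(b)+2\varphi(b)-2\eta\}=\varphi(b),
\]
so $z^*=\zU(\hat x)$.

(ii) In case (C), the point $b$ in the proof of (iii) can be chosen with $\psi(b)=\rho(b)$. By Lemma~\ref{lem:instance}(i), $\hat x=0$ is then also leader-optimal for [\textbf{SLR}], and $\zS=\zR$. The same reduction applies.
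\end{proof}

The results of \cite{KP} treat the two bounds separately. They do not exclude an algorithm that improves the lower bound on some instances and the upper bound on the others. Theorem~\ref{thm:lower} excludes this as well.

\begin{corollary}\label{cor:interval}
Let $\T$ be in case \textup{(C)}, for instance the set of all min-max types. Unless $P=NP$, no polynomial-time algorithm, given an instance of $\C(\T)$ and a leader-optimal solution $\hat x$ of $[\mathbf{SLR}]$ with $\zS<\zU(\hat x)$, always returns an interval that contains $z^*$ and has length less than $\zU(\hat x)-\zS$.
\end{corollary}

\begin{proof}
On an input of [\textbf{E-D}], such an interval contains exactly one of the two candidate values.
\end{proof}

The solution $\hat x$ cannot be required to be unique in [\textbf{E-D}]. Indeed, if $z^*=\zS$, then every optimal leader decision of [\textbf{BP}] is leader-optimal for [\textbf{SLR}], and uniqueness would give $\zU(\hat x)=\zS$.

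\subsection{Upper Bounds}

When [\textbf{SLR}] has several leader-optimal solutions, finding the best associated upper bound is already $NP$-hard \cite[Theorem~2]{KP}. We therefore consider the subclass $\C_1(\T)\subseteq\C(\T)$ of instances in which [\textbf{SLR}] has exactly one leader-optimal solution.

\begin{theorem}\label{thm:upper}
Let $\T$ be in case \textup{(B)} or \textup{(C)}, and fix a rational $\delta\in(0,1)$. For instances of $\C_1(\T)$ with $\zR<\zU$, it is strongly $NP$-hard to distinguish
\[
z^*=\zU\qquad\text{from}\qquad z^*\le\zR+\delta\,(\zU-\zR).
\]
Consequently, unless $P=NP$, for an arbitrary set $\T$ the bound $\zU$ is provably best on $\C_1(\T)$ if and only if $\T$ is not in case \textup{(A)}.
\end{theorem}

\begin{proof}
Choose $\tau\in\T$ and a rational $b$ with $\rho(b)<\varphi(b)$. Set $\eta:=\delta(\varphi(b)-\rho(b))$, and consider $I(1,\eta)$. By Lemma~\ref{lem:instance}, $x=0$ is the only leader-optimal solution of both relaxations, $\zR=\rho(b)$ and $\zU=\varphi(b)$. If $\Phi$ is satisfiable, then $z^*\le\rho(b)+\eta$. If $\Phi$ is $\gamma$-unsatisfiable, then $z^*\ge\varphi(b)$, so $z^*=\zU$. A uniform improvement of $\zU$ would distinguish these two situations.

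In case (A), the value $\zR=z^*$ is a uniform improvement of $\zU$ that is computable in polynomial time.
\end{proof}

For the third type in Example~\ref{ex:cases} and $b=(1,1)$, the whole optimal solution of [\textbf{SLR}] and the follower's response to it are unique, and $\zR=\zS$. We thus recover \cite[Theorem~3]{KP}, without the exponentially large coefficients used there and with a hardness gap that covers a fraction $1-\delta$ of the interval $[\zS,\zU]$.

\subsection{Optimal Approximation Guarantees}

We next determine how well $z^*$ can be approximated on each class. For ratios to be meaningful, let all types in $\T$ have $d\ge0$, and let $\C_+(\T)$ consist of the instances of $\C(\T)$ with $a\ge0$. Define
\[
\alpha(\T):=\inf\{\alpha\ge1:\ \varphi\le\alpha\rho\text{ on }K\text{ for every type in }\T\}\in[1,\infty].
\]

\begin{theorem}\label{thm:approx}
The following statements hold on $\C_+(\T)$.
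\begin{enumerate}
\item[(i)] If $\alpha(\T)<\infty$, then every leader-optimal solution $x$ of $[\mathbf{RR}]$ satisfies
\[
\zR\le z^*\le\zU(x)\le\alpha(\T)\,\zR.
\]
\item[(ii)] Let $1\le\alpha<\alpha(\T)$. Unless $P=NP$, no polynomial-time algorithm always returns a number $\beta$ with $\beta\le z^*\le\alpha\beta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) A finite infimum in the definition of $\alpha(\T)$ is attained. By Lemma~\ref{lem:basic}(iv), the inequality $\varphi\le\alpha(\T)\rho$ passes to direct sums. Since $a^\top x\ge0$,
\[
\zU(x)=a^\top x+\varphi(f-Lx)\le\alpha(\T)\big(a^\top x+\rho(f-Lx)\big)=\alpha(\T)\,\zR.
\]

(ii) By continuity, some $\tau\in\T$ has a rational $b\in K$ with $\varphi(b)>\alpha\rho(b)$. Choose $\eta>0$ with $\varphi(b)-\eta>\alpha\rho(b)$, and consider $I(1,0)\in\C_+(\T)$. If $\Phi$ is satisfiable, then $\beta\le z^*\le\rho(b)$. If $\Phi$ is $\gamma$-unsatisfiable, then $\alpha\beta\ge z^*\ge\varphi(b)-\eta>\alpha\rho(b)$. Comparing $\beta$ with $\rho(b)$ distinguishes the two situations.
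\end{proof}

For the second type in Example~\ref{ex:cases}, [\textbf{SLR}] guarantees no finite ratio. The relaxation [\textbf{RR}] guarantees the ratio $3/2$, and every smaller constant ratio is $NP$-hard to achieve.

We also apply the reduction to nearly aligned objectives. Let
\[
D:=\max\{\|y-y'\|_1:\ x\in X,\ y,y'\in Y(x)\}.
\]
If $\|d-g\|_\infty\le\varepsilon$, then the two standard bounds differ by at most $\varepsilon D$ \cite[Theorem~4]{KP}. Part (ii) below shows that no efficient method has a better constant.

\begin{corollary}\label{cor:aligned}
Fix rational numbers $\mu>1$, $\varepsilon>0$ and $\delta\in(0,1)$, and assume $P\ne NP$.
\begin{enumerate}
\item[(i)] For BLPs satisfying \textup{\textbf{A1}} with $a\ge0$ and $0\le g\le d\le\mu g$, the best constant approximation ratio attainable in polynomial time is exactly $\mu$.
\item[(ii)] For BLPs satisfying \textup{\textbf{A1}} with $\|d-g\|_\infty\le\varepsilon$, no polynomial-time algorithm always returns an interval that contains $z^*$ and has length at most $(1-\delta)\varepsilon D$.
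\end{enumerate}
\end{corollary}

\begin{proof}
Consider the constraints $y_1+y_3=1$ and $y_2+y_3=1$, written as four inequalities with right-hand side $b=(1,1,-1,-1)$. Let $g=(1,1,2-\eta)$ with $\eta>0$. The follower's unique response is $(0,0,1)$, so $\varphi(b)=d_3$. Also, $b=A_1+A_2$ and $W(A_j)=\{e_j\}$ for $j=1,2$, so $\rho(b)\le d_1+d_2$.

(i) Let $\T$ be the set of all types with $0\le g\le d\le\mu g$. For any such type and any right-hand side, let $y$ attain $\varphi$ and let $y'$ attain $\psi$. Then $d^\top y\le\mu g^\top y\le\mu g^\top y'\le\mu d^\top y'$. Hence $\varphi\le\mu\psi\le\mu\rho$, and $\alpha(\T)\le\mu$. The type above with $d=(1,1,\mu(2-\eta))$ gives $\alpha(\T)\ge\mu(1-\eta/2)$ for every rational $\eta\in(0,1)$. Thus $\alpha(\T)=\mu$, and Theorem~\ref{thm:approx} applies.

(ii) Take $\eta:=\delta\varepsilon$ and $d:=g+(-\varepsilon,-\varepsilon,\varepsilon)$. Then $\varphi(b)-\rho(b)\ge3\varepsilon-\eta$. Consider $I(1,0)$ with the same $\eta$. By Lemma~\ref{lem:instance}, it is $NP$-hard to distinguish $z^*\le\rho(b)$ from $z^*\ge\rho(b)+3\varepsilon-2\eta$. Since $3\varepsilon-2\eta>3(1-\delta)\varepsilon$, it remains to show that $D\le3$.

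Every $b'\in K$ satisfies $b'_1+b'_3\ge0$ and $b'_2+b'_4\ge0$. The right-hand sides of the $N+1$ copies sum to $b$, so both inequalities are tight in every copy. The feasible set of a copy with right-hand side $b'$ is therefore a segment in direction $(-1,-1,1)$ of $\ell_1$-length $3\min\{b'_1,b'_2\}$. These lengths sum to at most $3b_1=3$.
\end{proof}

\section{Integer Bilevel Linear Programs}\label{sec:iblp}

We now turn to min-max IBLPs, under the following assumption:
\begin{itemize}
\item[\textbf{A1$'$.}] The integer sets $X$ and $Y(x)$, $x\in X$, are nonempty and finite.
\end{itemize}
A nonzero rational cone contains a nonzero integer point. Hence \textbf{A1$'$} implies
\begin{equation}\label{eq:recession}
\{x\ge0:Hx\le0\}=\{0\}\qquad\text{and}\qquad\{y\ge0:Fy\le0\}=\{0\}.
\end{equation}
In this section, $\psi(b)$ and $\varphi(b)$ denote the minimum and the maximum of $d^\top y$ over $\{y\in\Z^m_+:Fy\le b\}$. All objective values are multiples of $1/\Delta$, where $\Delta$ is the least common denominator of the entries of $a$ and $d$.

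As in \cite{KP}, a quantity is \emph{MILP-oracle computable} if a polynomial-time algorithm computes it with an oracle that solves MILPs or reports their infeasibility. Both standard bounds are of this kind. If such an algorithm solves a $\Sigma_2^P$-hard problem, then $\Delta_2^P=\Sigma_2^P$.

\subsection{MILP-Oracle Computable Lower Bounds}

We reduce from the $\Sigma_2^P$-complete problem QSAT$_2$ \cite{Stockmeyer1976}. It asks whether a formula
\[
\exists\,\xi_1,\dots,\xi_\nu\ \ \forall\,\xi_{\nu+1},\dots,\xi_{\nu'}:\quad T_1\vee\dots\vee T_M
\]
is true, where each $T_j$ is a conjunction of three literals. Sugishita and Carvalho \cite[Propositions~7 and~8]{SCinteger} proved that min-max IBLPs are $\Sigma_2^P$-hard with one follower constraint and, separately, with one leader variable. The next lemma combines their binary encoding of the leader's choice with the classical aggregation of integer equations \cite{Bradley1971}. It also adds a leader decision that lets us control the two standard bounds.

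\begin{lemma}\label{lem:knapsack}
Given an instance of \textup{QSAT}$_2$, one can compute in polynomial time a positive integer row vector $F$, a vector $c\in\{0,1\}^m$ and positive integers $f,\lambda$ with the following properties, where $X:=\{0,\dots,2^\nu\}$ and $Y^=(x):=\{y\in\Z^m_+:Fy=f+x\}$.
\begin{enumerate}
\item[(i)] For every $x\in X$, we have $c^\top y\in\{0,1\}$ on $Y^=(x)$, and the value $0$ is attained.
\item[(ii)] Exactly one point of $Y^=(2^\nu)$ has $c^\top y=1$.
\item[(iii)] The formula is true if and only if $c^\top y=0$ on all of $Y^=(x)$ for some $x\in X$.
\item[(iv)] If $x\in X$, $y\in\Z^m_+$ and $Fy\le f+x$, then $c^\top y<\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vector $y$ consists of a variable $y_\ell$ for each literal, slack variables $s_1,\dots,s_M$, and four variables $v_0,v_1,w_0,w_1$. We abbreviate $w:=w_0+w_1$ and set $c^\top y:=v_1+w_1$. Consider the following system in nonnegative integers:
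\begin{equation}\label{eq:system}
\begin{aligned}
\textstyle\sum_{i=1}^{\nu}2^{i-1}y_{\xi_i}+2^\nu w&=x,\\
v_0+v_1+w&=1,\\
y_{\xi_i}+y_{\neg\xi_i}+w&=1&&\quad\forall i\in[\nu'],\\
\textstyle\sum_{\ell\in T_j}y_\ell+v_1+s_j+3w&=3&&\quad\forall j\in[M].
\end{aligned}
\end{equation}
If $w=1$, then all other variables vanish and $x=2^\nu$. If $w=0$, then $x<2^\nu$. For $x=2^\nu$ there are therefore exactly two solutions, one with $w_0=1$ and one with $w_1=1$.

For $x<2^\nu$, the variables $y_\ell$ encode a truth assignment whose existential part is given by the binary digits of $x$. Every such assignment extends to a solution with $v_0=1$. It extends to a solution with $v_1=1$ exactly when it falsifies every $T_j$. Thus the solution sets of \eqref{eq:system} have properties (i)--(iii).

Write the rows of \eqref{eq:system} as $E^iy=f_i$ for $i=0,\dots,R-1$, where $f_0=x$. Append the redundant row $E^Ry=f_R$ obtained by summing rows $1,\dots,R-1$. All coefficients are nonnegative integers, and every entry of $E^R$ is at least $1$. Let $G\ge2^\nu$ be the largest entry of $E^0,\dots,E^R$, and define
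\[
B:=1+Gf_R,\qquad F:=\sum_{i=0}^RB^iE^i,\qquad f:=\sum_{i=1}^RB^if_i,\qquad\lambda:=f_R+1.
\]
For $x\in X$, all $f_i$ are less than $B$, so $f+x<B^R(f_R+1)$. Hence $Fy\le f+x$ implies $E^Ry\le f_R$, and the entries of $y$ sum to at most $f_R$. This proves (iv), and it also gives $E^iy<B$ for all $i$. By the uniqueness of base-$B$ expansions, $Fy=f+x$ is equivalent to \eqref{eq:system}.
\end{proof}

\begin{theorem}\label{thm:intlower}
Consider min-max IBLPs satisfying \textup{\textbf{A1$'$}}.
\begin{enumerate}
\item[(i)] For $q=1$, the bound $\zS$ has an MILP-oracle computable uniform improvement.
\item[(ii)] For $q=2$, problem \textup{[\textbf{E-D}]} is $\Sigma_2^P$-hard, even with one leader variable and one leader constraint. Hence, unless $\Delta_2^P=\Sigma_2^P$, the bound $\zS$ is provably best on this class, and the conclusion of Corollary~\ref{cor:interval} holds for algorithms with an MILP oracle.
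\end{enumerate}
\end{theorem}

\begin{proof}
(i) If $d=0$, the bound is exact, so let $d\ne0$. Scale the follower's constraint to have integer data, and put $b(x):=f-Lx$. By \eqref{eq:recession}, all entries of $F$ are positive, so $0\in Y(x)$ for all $x\in X$. Let $\theta:=\min\{F_j:d_j\ne0\}$. If $b(x)\le\theta-1$, then $\psi(b(x))=\varphi(b(x))=0$. Otherwise, $Y(x)$ contains $0$ and a unit vector of nonzero cost, so $\psi(b(x))<\varphi(b(x))$.

If $a^\top x+\varphi(b(x))=\zS$, then necessarily $\varphi(b(x))=\psi(b(x))$. Therefore $z^*=\zS$ if and only if the system
\[
x\in X,\qquad b(x)\le\theta-1,\qquad a^\top x=\zS
\]
is feasible. Once $\zS$ is known, one oracle call tests this. We return $\zS$ if the system is feasible, and $\zS+1/\Delta$ otherwise.

(ii) With the data of Lemma~\ref{lem:knapsack}, consider
\[
\min_{x\in X}\ \max\{c^\top y:\ y\in Y^=(x)\},
\]
where the equation is written as two inequalities. By Lemma~\ref{lem:knapsack}(i) and the positivity of $F$, Assumption \textbf{A1$'$} holds, $\zS=0$, and $\hat x:=2^\nu$ is leader-optimal. By Lemma~\ref{lem:knapsack}(ii), $\zU(\hat x)=1$. By Lemma~\ref{lem:knapsack}(iii), $z^*=0$ if the formula is true, and $z^*=1$ otherwise.
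\end{proof}

\subsection{MILP-Oracle Computable Upper Bounds}

Let $\C^{\Z}(\T)$ and $\C^{\Z}_1(\T)$ be the integer counterparts of $\C(\T)$ and $\C_1(\T)$, with \textbf{A1$'$} in place of \textbf{A1}. The following analogue of Theorem~\ref{thm:upper} needs no complexity assumption.

\begin{theorem}\label{thm:intequiv}
Let $\T$ be any set of min-max types. Then $\zU$ has an MILP-oracle computable uniform improvement on $\C^{\Z}_1(\T)$ if and only if $z^*$ is MILP-oracle computable on $\C^{\Z}(\T)$.
\end{theorem}

\begin{proof}
The value $z^*$ is itself a uniform improvement, which proves one direction. For the converse, let $\beta$ be an MILP-oracle computable uniform improvement of $\zU$. If $\varphi(b)=\psi(b)$ for all types in $\T$ and all feasible rational $b$, then $z^*=\zS$ throughout the class, and we are done. Otherwise, fix $\tau\in\T$ and a rational $b$ with $\omega:=\varphi(b)-\psi(b)>0$. From now on, $\varphi$ and $\psi$ refer to $\tau$. Multiplying feasible solutions by a positive integer $N$ shows that $\varphi(Nb)-\psi(Nb)\ge N\omega$.

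Let $I\in\C^{\Z}(\T)$ and a rational $\theta$ be given. We show how to decide whether $z^*(I)<\theta$. Take the least positive integer $N$ with $N\omega>\theta-\zS(I)$, and compute $\kappa:=\varphi(Nb)-\theta$. Both numbers have polynomial encoding length. Define an instance $I'$ as follows. The leader chooses $(x,s)\in\Z^{n+1}_+$ with $s\le1$ and $Hx\le sh$, at cost $a^\top x+\kappa s$. The follower is the direct sum of the follower of $I$, with right-hand side $sf-Lx$, and one copy of $\tau$, with right-hand side $(1-s)Nb$.

For $s=1$, the variables of the new copy vanish, and we obtain $I$ with its objective shifted by $\kappa$. For $s=0$, \eqref{eq:recession} forces $x$ and the original follower's variables to vanish. Thus $I'\in\C^{\Z}(\T)$. Moreover,
\[
\psi(Nb)\le\varphi(Nb)-N\omega<\kappa+\zS(I),
\]
so $(x,s)=0$ is the only leader-optimal solution of [\textbf{SLR}] for $I'$. Consequently,
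\[
\zU(I')=\varphi(Nb)=\kappa+\theta\qquad\text{and}\qquad z^*(I')=\kappa+\min\{\theta,\,z^*(I)\}.
\]
Hence $\beta(I')<\zU(I')$ if and only if $z^*(I)<\theta$. Binary search over the multiples of $1/\Delta$ between the standard bounds of $I$ now finds $z^*(I)$ with polynomially many such tests.
\end{proof}

In contrast to Theorem~\ref{thm:intlower}(i), restricting the follower to a single constraint does not help for the upper bound.

\begin{theorem}\label{thm:intupper}
Unless $\Delta_2^P=\Sigma_2^P$, the bound $\zU$ is provably best for min-max IBLPs satisfying \textup{\textbf{A1$'$}} with one leader variable, one leader constraint and one follower constraint. This holds even if the optimal solution of $[\mathbf{SLR}]$ and the follower's response to it are unique.
\end{theorem}

\begin{proof}
With the data of Lemma~\ref{lem:knapsack}, consider
\[
\min_{x\in X}\Big\{-\lambda x+\max\big\{\lambda Fy+c^\top y:\ Fy\le f+x,\ y\in\Z^m_+\big\}\Big\}.
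\]
Assumption \textbf{A1$'$} holds because $F$ is positive and $y=0$ is feasible. All objective coefficients of $y$ are positive, so $(x,y)=(2^\nu,0)$ is the unique optimal solution of [\textbf{SLR}].

The total objective equals $\lambda f-\lambda(f+x-Fy)+c^\top y$. It is at least $\lambda f$ on the nonempty set $Y^=(x)$. By Lemma~\ref{lem:knapsack}(iv), it is less than $\lambda f$ at all other feasible points. Thus the follower maximizes $c^\top y$ over $Y^=(x)$. By Lemma~\ref{lem:knapsack}(ii), its response to $x=2^\nu$ is unique and $\zU=\lambda f+1$. By Lemma~\ref{lem:knapsack}(iii), $z^*<\zU$ if and only if the formula is true. A uniform improvement of $\zU$ would therefore decide QSAT$_2$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For every class of continuous bilevel linear programs defined by a family of followers closed under direct sums, we have determined whether the standard bounds can be uniformly improved, assuming $P\ne NP$. Whenever an improvement exists, it can be obtained by repricing the columns of the single-level relaxation. For nonnegative costs, the same linear program attains the best possible constant approximation ratio. For integer min-max problems, improving the upper bound is equivalent to solving the problem, and the lower bound ceases to be improvable at exactly two follower constraints unless $\Delta_2^P=\Sigma_2^P$.

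Three questions remain open. First, the reduction in Section~\ref{sec:reduction} uses general linear constraints for the leader, and the classification may change if the leader is confined to a box. Second, we do not know the complexity of deciding which of the cases (A)--(C) a given type belongs to. Third, for the integer lower bound we have a threshold in the number of constraints, but no classification over arbitrary families of followers.

\begin{thebibliography}{99}

\bibitem{Arora1998}
Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. (1998). Proof verification and the hardness of approximation problems. \emph{Journal of the ACM}, 45(3):501--555.

\bibitem{Ashraf2026}
Ashraf, M., Lamperski, J., and Prokopyev, O.~A. (2026). Generalizing single-level relaxations for bilevel linear programs. Preprint, Optimization Online.

\bibitem{Bellare1995}
Bellare, M. and Rogaway, P. (1995). The complexity of approximating a nonlinear program. \emph{Mathematical Programming}, 69:429--441.

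\bibitem{Bodirsky2012}
Bodirsky, M., Jonsson, P., and von Oertzen, T. (2012). Essential convexity and complexity of semi-algebraic constraints. \emph{Logical Methods in Computer Science}, 8(4).

\bibitem{Bradley1971}
Bradley, G.~H. (1971). Transformation of integer programs to knapsack problems. \emph{Discrete Mathematics}, 1(1):29--45.

\bibitem{Buchheim2026}
Buchheim, C. and Duer, L.~T. (2026). Parameterized complexity of bilevel linear optimization. arXiv:2612.28938.

\bibitem{Busygin2006}
Busygin, S. and Pasechnik, D.~V. (2006). On NP-hardness of the clique partition--independence number gap recognition and related problems. \emph{Discrete Mathematics}, 306:460--463.

\bibitem{Carter1979}
Carter, J.~L. and Wegman, M.~N. (1979). Universal classes of hash functions. \emph{Journal of Computer and System Sciences}, 18(2):143--154.

\bibitem{Falk1969}
Falk, J.~E. and Soland, R.~M. (1969). An algorithm for separable nonconvex programming problems. \emph{Management Science}, 15(9):550--569.

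\bibitem{Hastad2001}
H{\aa}stad, J. (2001). Some optimal inapproximability results. \emph{Journal of the ACM}, 48(4):798--859.

\bibitem{Kahruman2016}
Kahruman-Anderoglu, S., Buchanan, A., Butenko, S., and Prokopyev, O.~A. (2016). On provably best construction heuristics for hard combinatorial optimization problems. \emph{Networks}, 67(3):238--245.

\bibitem{KP}
Ketkov, S.~S. and Prokopyev, O.~A. (2026). On the tightness of standard relaxations for mixed-integer bilevel linear programs. arXiv preprint, September 2026.

\bibitem{Kleinert2021}
Kleinert, T., Labb\'e, M., Ljubi\'c, I., and Schmidt, M. (2021). A survey on mixed-integer programming techniques in bilevel optimization. \emph{EURO Journal on Computational Optimization}, 9:100007.

\bibitem{KLPS}
Kleinert, T., Labb\'e, M., Plein, F., and Schmidt, M. (2021). Closing the gap in linear bilevel optimization: a new valid primal-dual inequality. \emph{Optimization Letters}, 15:1027--1040.

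\bibitem{Raghavendra2008}
Raghavendra, P. (2008). Optimal algorithms and inapproximability results for every CSP? In \emph{Proceedings of the 40th ACM Symposium on Theory of Computing}, pages 245--254.

\bibitem{Sherali1990}
Sherali, H.~D. and Adams, W.~P. (1990). A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. \emph{SIAM Journal on Discrete Mathematics}, 3(3):411--430.

\bibitem{Stockmeyer1976}
Stockmeyer, L.~J. (1976). The polynomial-time hierarchy. \emph{Theoretical Computer Science}, 3(1):1--22.

\bibitem{SCsingle}
Sugishita, N. and Carvalho, M. (2025). Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable. arXiv:2510.21126.

\bibitem{SCinteger}
Sugishita, N. and Carvalho, M. (2026). On the computational complexity of bilevel integer linear programming. arXiv:2607.15369.

\bibitem{Thapper2016}
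Thapper, J. and \v{Z}ivn\'y, S. (2016). The complexity of finite-valued CSPs. \emph{Journal of the ACM}, 63(4), Article 37.

\end{thebibliography}
\end{document}
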